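# A short proof of the existence theorems for quadratization of non-autonomous and linearly coupled polynomial ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratization of a polynomial ODE system is a list of new variables in which the dynamics have degree at most two. The main existence result of Bychkov, Issan, Pogudin, and Kramer has three parts. It covers polynomial systems with differentiable inputs, input-affine polynomial systems satisfying a necessary and sufficient finiteness condition, and families of linearly coupled polynomial systems of arbitrary dimension. We derive all three parts, with their bounds, from a single application of the Leibniz rule to linear spaces of polynomials. No case analysis of monomials and no auxiliary ODE system is needed. For linearly coupled families with $n_d$ states per site and coefficients of degree $d\geqslant 1$, the proof also multiplies the known bound on the number of coupled variables by $d/(n_d+d)$.

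## 1. Introduction

Many methods for analyzing, controlling, and reducing dynamical systems require a quadratic right-hand side. A polynomial model can be brought to this form by adding new variables. The difficulty is that each new variable brings its own equation, which must be quadratic too.

For autonomous systems, the existence of a quadratization has been known for over a century; see the survey [7]. The standard construction [5] takes all monomials with bounded exponents. Bychkov, Issan, Pogudin, and Kramer [3] extended it to obtain the following three statements.

1. A polynomial system with differentiable inputs has a monomial quadratization of explicitly bounded order [3, Theorem 3.3].
2. An input-affine polynomial system has a quadratization free of input derivatives exactly when its control vector fields generate a finite-dimensional space from the states [3, Proposition 3.9].
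3. A family of linearly coupled polynomial systems has a single monomial quadratization pattern, of explicitly bounded size, for all dimensions and all coupling matrices [3, Theorem 4.6].

The second statement has since been used to quadratize PDEs [8]. Finite-dimensional invariant spaces also govern the related problem of exact bilinearization [1].

The only proofs of these statements that we know are those in [3]; the autonomous argument is reproduced in [7]. Each construction expands the derivative of a general new monomial, sorts the terms into types, and factors each type. The second also passes through an auxiliary ODE system, which is quadratized by a separate lemma.

We replace these computations with one observation. For a fixed linear space $W$, the condition $\dot A\subseteq WA$ on a linear space $A$ is preserved by sums and products. It therefore suffices to check the condition on a few building blocks, and for those it can be read off from the original equations.

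This has three consequences. First, statement 1 follows as soon as the building blocks are named. Its earlier proof is already short and uses the same variables, so the saving there is only the expansion and factoring of terms. Second, statement 2 no longer needs the auxiliary system or its lemma. Third, statement 3 no longer needs separate arguments for coupled and uncoupled variables. Our proof of it gives a smaller quadratization, and it covers the diagonal entries of the coupling matrices, which the argument in [3] overlooks (Remark 4.5).

The idea comes from the Lotka–Volterra embedding [2, 6], which rests on the fact that logarithmic derivatives add under multiplication. Its closest form in the quadratization literature is [4, Proposition 1], where the new variables are the Laurent monomials of $\dot x_i/x_i$. We replace $x_i$ by a linear space containing $1$ and $x_i$, so that no division occurs. The resulting lemma is a version of the classical closure of linear differential systems under direct sums and tensor products [9, Chapter 2]. Our contribution is its use to prove statements 1–3. The necessity half of statement 2 uses the same coefficient comparison as [3].

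Section 2 contains the notation and the lemma. Section 3 treats systems with inputs, Section 4 treats linearly coupled families, and Section 5 concludes. No proof relies on a cited result.

## 2. Notation and background

Section 2.1 sets up the arithmetic of linear spaces of polynomials, and Section 2.2 proves the lemma.

### 2.1. Notation and definitions

Let $\mathbf x=[x_1,\dots,x_N]^\top$ be the states and $\mathbf u=[u_1,\dots,u_r]^\top$ the inputs. We work in the ring $R$ of complex polynomials in the states, the inputs, and the formal derivatives of the inputs. A polynomial ODE system defines a time derivative $f\mapsto\dot f$ on $R$, which is linear and satisfies the Leibniz rule.

The degree of a vector is the largest degree of its entries, with $\deg 0:=0$. We count $1$ as a monomial. It can always be deleted from a list of new variables, as can any original variable.

A *space* is a $\mathbb C$-linear subspace of $R$, and $\langle\,\cdot\,\rangle$ denotes linear span. For spaces $A$ and $B$, put
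$$
AB:=\langle ab\mid a\in A,\ b\in B\rangle,\qquad A^0:=\langle 1\rangle,\qquad \dot A:=\{\dot a\mid a\in A\}.
$$
This product is commutative and associative, and it distributes over sums. For any list $\mathbf y$ of polynomials, $\langle 1,\mathbf y\rangle^k$ consists of the polynomial expressions of degree at most $k$ in $\mathbf y$. In particular, being at most quadratic in $\mathbf y$ means belonging to $\langle 1,\mathbf y\rangle^2$.

### 2.2. Stable spaces

**Definition 2.1 (Stable space).** Let $W$ be a space. A space $A$ is *$W$-stable* if $\dot A\subseteq WA$.

**Lemma 2.2.** *Finite sums and finite products of $W$-stable spaces are $W$-stable.*

*Proof.* The empty product $\langle1\rangle$ is $W$-stable. If $A$ and $B$ are $W$-stable, $a\in A$, and $b\in B$, then
$$
\dot a+\dot b\in WA+WB=W(A+B),\qquad \dot ab+a\dot b\in (WA)B+A(WB)=W(AB).\qquad\square
$$

## 3. Quadratization of polynomial systems with inputs

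We consider systems
$$
\dot{\mathbf x}=\mathbf p(\mathbf x,\mathbf u),\qquad \mathbf p\in\mathbb C[\mathbf x,\mathbf u]^N. \tag{3.1}
$$
The quadratic system may involve $\dot{\mathbf u}$ in Section 3.1, but not in Section 3.2. The definitions are those of [3], written in the notation above.

### 3.1. Differentiable inputs

**Definition 3.1 (Quadratization).** A vector $\mathbf w\in\mathbb C[\mathbf x,\mathbf u]^\ell$ is a *quadratization of order $\ell$* of (3.1) if all entries of $\dot{\mathbf x}$ and $\dot{\mathbf w}$ lie in $\langle 1,\mathbf x,\mathbf w,\mathbf u,\dot{\mathbf u}\rangle^2$. It is *monomial* if its entries are monomials.

**Theorem 3.2** ([3, Theorem 3.3]). *Let $z_1,\dots,z_{N+r}$ denote $x_1,\dots,x_N,u_1,\dots,u_r$, and let $d_i:=\deg_{z_i}\mathbf p$. Every system (3.1) with differentiable inputs has a monomial quadratization of order at most $\prod_{i=1}^{N+r}(d_i+1)$.*

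*Proof.* Put
$$
A_i:=\langle 1,z_i\rangle,\qquad V:=\prod_{i=1}^{N+r}A_i^{d_i},\qquad W:=V+\langle\dot{\mathbf u}\rangle .
$$
The entries of $\mathbf p$ lie in $V$, so every $\dot z_i$ lies in $W$ and every $A_i$ is $W$-stable. By Lemma 2.2, $\dot V\subseteq WV$. Hence the $\prod_i(d_i+1)$ monomials spanning $V$ form a quadratization. $\square$

A smaller product of the same building blocks is often enough.

**Example 3.3.** For $\dot x=x+x^2u$, take $V=\langle1,x\rangle\langle1,u\rangle$ and $W=V+\langle\dot u\rangle$. Since $\dot x=(1+xu)x$, both factors of $V$ are $W$-stable. This gives the quadratization $w=xu$ of [3, Example 3.2] without computing $\dot w$.

### 3.2. Non-differentiable inputs

**Definition 3.4 (Input-free quadratization).** A vector $\mathbf w\in\mathbb C[\mathbf x]^\ell$ is an *input-free quadratization* of (3.1) if all entries of $\dot{\mathbf x}$ and $\dot{\mathbf w}$ lie in $\langle 1,\mathbf x,\mathbf w,\mathbf u\rangle^2$.

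It is equivalent to require the quadratic equations only along solutions. Indeed, initial states and constant inputs can be chosen freely, so a polynomial relation in $\mathbf x,\mathbf u$ that holds along all solutions is an identity.

Suppose that the system is *input-affine*:
$$
\dot{\mathbf x}=\mathbf p_0(\mathbf x)+\sum_{j=1}^r\mathbf p_j(\mathbf x)u_j,\qquad \mathbf p_0,\dots,\mathbf p_r\in\mathbb C[\mathbf x]^N. \tag{3.2}
$$
With $D_j:=\sum_{i}p_{j,i}\,\partial/\partial x_i$ for $0\leqslant j\leqslant r$, the chain rule reads
$$
\dot f=D_0f+\sum_{j=1}^r u_jD_jf\qquad\text{for } f\in\mathbb C[\mathbf x]. \tag{3.3}
$$
Let $\mathcal A$ be the $\mathbb C$-algebra of operators generated by $D_1,\dots,D_r$. We include the identity in $\mathcal A$, which does not affect condition (3.4) below.

**Theorem 3.5** ([3, Proposition 3.9]). *The input-affine system (3.2) has an input-free quadratization if and only if*
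$$
\dim\{T(x_i)\mid T\in\mathcal A\}<\infty\qquad\text{for every }1\leqslant i\leqslant N. \tag{3.4}
$$

*Proof.* The space $U:=\langle1\rangle+\sum_i\mathcal Ax_i$ is the smallest one that contains $1,x_1,\dots,x_N$ and is preserved by $D_1,\dots,D_r$. Condition (3.4) says that $\dim U<\infty$.

$\Leftarrow$: The space $D_0U$ is finite-dimensional, and $U^{k+1}$ contains all polynomials in $\mathbf x$ of degree at most $k+1$. Hence $D_0U\subseteq U^{k+1}$ for some $k\geqslant1$. Put
$$
V:=U^k,\qquad W:=V+\langle\mathbf u\rangle .
$$
By (3.3), $\dot U\subseteq U^{k+1}+\langle\mathbf u\rangle U=WU$. By Lemma 2.2, $\dot V\subseteq WV$. Since $V$ contains the states, any basis of $V$ is an input-free quadratization.

$\Rightarrow$: Let $\mathbf w$ be an input-free quadratization, and put $V:=\langle1,\mathbf x,\mathbf w\rangle\subseteq\mathbb C[\mathbf x]$. Every $f\in V$ satisfies
$$
\dot f\in V^2+\langle\mathbf u\rangle V+\langle\mathbf u\rangle^2 .
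$$
Taking the coefficient of $u_j$ and using (3.3) gives $D_jf\in V$ for $1\leqslant j\leqslant r$. Thus $U\subseteq V$, so $\dim U<\infty$. $\square$

## 4. Dimension-agnostic quadratization of linearly coupled families

We now consider $n$ sites, each carrying $n_d$ states, which interact through constant matrices. Such systems arise from the spatial discretization of PDEs. The next two definitions are again those of [3].

**Definition 4.1 (Linearly coupled family).** Let $\mathbf p_0,\dots,\mathbf p_{n_d}\in\mathbb C[\mathbf x]^{n_d}$, where now $\mathbf x=[x_1,\dots,x_{n_d}]^\top$. The *linearly coupled family* defined by these vectors has one member for each $n\geqslant1$ and each choice of $\mathbf D_1,\dots,\mathbf D_{n_d}\in\mathbb C^{n\times n}$. This member has states $\mathbf x_i=[x_{i,1},\dots,x_{i,n_d}]^\top$ and equations
$$
\dot{\mathbf x}_i=\mathbf p_0(\mathbf x_i)+\sum_{j=1}^{n_d}\mathbf p_j(\mathbf x_i)\sum_{k=1}^n(\mathbf D_j)_{ik}\,x_{k,j},\qquad 1\leqslant i\leqslant n. \tag{4.1}
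$$

For a given member, we write $i\to k$ if $k=i$ or if $(\mathbf D_j)_{ik}\neq0$ for some $j$.

**Definition 4.2 (Dimension-agnostic quadratization).** Let $\tilde{\mathbf x}$ be a second copy of $\mathbf x$. Vectors $\mathbf w_1\in\mathbb C[\mathbf x]^\ell$ and $\mathbf w_2\in\mathbb C[\mathbf x,\tilde{\mathbf x}]^L$ form a *dimension-agnostic quadratization* of the family if every member (4.1) is quadratized by the entries of
$$
\mathbf w_1(\mathbf x_i)\quad(1\leqslant i\leqslant n)\qquad\text{and}\qquad \mathbf w_2(\mathbf x_i,\mathbf x_k)\quad(i\to k,\ k\neq i). \tag{4.2}
$$
These are called the *uncoupled* and *coupled* variables, respectively.

The next theorem is [3, Theorem 4.6], together with a sharper bound on $L$.

**Theorem 4.3.** *Every linearly coupled polynomial family has a monomial dimension-agnostic quadratization with*
$$
\deg_{\tilde{\mathbf x}}\mathbf w_2=1,\qquad \ell\leqslant\binom{n_d+d}{d},\qquad L\leqslant n_d\binom{n_d+d}{d},
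$$
*where $d:=\max_{0\leqslant j\leqslant n_d}\deg\mathbf p_j$. If $d\geqslant1$, the last bound can be replaced by*
$$
L\leqslant n_d\binom{n_d+d-1}{d-1}=\frac{d}{n_d+d}\cdot n_d\binom{n_d+d}{d}.
$$

*Proof.* If $d=0$, then (4.1) is affine, and we take $\mathbf w_1=[1]$ and $\mathbf w_2=[\tilde x_1]$.

Let $d\geqslant1$. Let $\mathbf w_1$ list the monomials in $\mathbf x$ of degree at most $d$, and let $\mathbf w_2$ list the monomials $m(\mathbf x)\tilde x_j$ with $\deg m\leqslant d-1$. Their lengths are $\binom{n_d+d}{d}$ and $n_d\binom{n_d+d-1}{d-1}$. For any member of the family, the variables (4.2) span
$$
V:=\sum_{i\to k}A_i^{d-1}A_k,\qquad\text{where } A_i:=\langle1,\mathbf x_i\rangle .
$$
Equation (4.1) gives
$$
\dot A_i\subseteq\sum_{k\,:\,i\to k}A_i^{d}A_k\subseteq VA_i .
$$
Thus every $A_i$ is $V$-stable, and $\dot V\subseteq V^2$ by Lemma 2.2. Since $V$ contains the states, (4.2) is a quadratization. $\square$

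**Example 4.4.** The discretized traffic model of [3, Example 4.1] is
$$
\dot x_i=x_i+x_i^2\sum_k D_{ik}x_k,
$$
so $n_d=1$ and $d=2$. After deleting monomials of degree at most one, our construction gives $w_1=x^2$ and $w_2=x\tilde x$. These are the variables found in [3] by computer search, whereas the existence proof there also introduces $x^2\tilde x$. The quadratic system is
$$
\dot x_i=g_ix_i,\qquad \frac{d}{dt}(x_ix_k)=(g_i+g_k)\,x_ix_k\quad(i\to k),
$$
where $g_i:=1+\sum_kD_{ik}\,x_ix_k$ is affine in the new variables.

**Remark 4.5 (Diagonal entries).** The proof in the arXiv version of [3] asserts that every monomial on the right-hand side of (4.1) is among its new variables. This can fail when a coupling matrix has a nonzero diagonal entry. In Example 4.4 with $D_{ii}\neq0$, the monomial $x_i^3$ occurs and is not among them. The construction in [3] is nevertheless valid. For $d\geqslant1$, its variables span
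$$
V+\sum_{i\to k,\ k\ne i}A_i^dA_k,
$$
which contains $V$ and is $V$-stable by Lemma 2.2.

## 5. Conclusions and outlook

The three existence statements of [3] follow from Lemma 2.2 with the following choices.

| Setting | Building blocks | Span $V$ of the new variables | $W$ |
|---|---|---|---|
| Differentiable inputs | $A_i=\langle1,z_i\rangle$ | $\prod_iA_i^{d_i}$ | $V+\langle\dot{\mathbf u}\rangle$ |
| Input-affine, under (3.4) | $U$ | $U^k$ | $V+\langle\mathbf u\rangle$ |
| Linearly coupled, $d\geqslant1$ | $A_i=\langle1,\mathbf x_i\rangle$ | $\sum_{i\to k}A_i^{d-1}A_k$ | $V$ |

We have addressed existence and upper bounds only. The search algorithms of [3] and its four-site test for a given candidate are separate matters, and the quadratizations above need not be optimal. Examples 3.3 and 4.4 suggest asking whether a search over sums of products of stable spaces would give those algorithms useful starting points.

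## References

Statement numbers for [3] and [4] refer to the arXiv versions.

[1] M. A. Belabbas, *Rigidity for Lie algebras of locally finite derivations*, arXiv:2608.12567, 2026.

[2] L. Brenig, *Complete factorisation and analytic solutions of generalized Lotka–Volterra equations*, Phys. Lett. A, 133 (1988), pp. 378–382.

[3] A. Bychkov, O. Issan, G. Pogudin, and B. Kramer, *Exact and optimal quadratization of nonlinear finite-dimensional nonautonomous dynamical systems*, SIAM J. Appl. Dyn. Syst., 23 (2024); arXiv:2303.10285.

[4] A. Bychkov and G. Pogudin, *Optimal monomial quadratization for ODE systems*, in Combinatorial Algorithms (IWOCA 2021), Springer, 2021; arXiv:2103.08013.

[5] D. C. Carothers, G. E. Parker, J. S. Sochacki, and P. G. Warne, *Some properties of solutions to polynomial systems of differential equations*, Electron. J. Differential Equations, 2005 (2005), no. 40, pp. 1–17.

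[6] B. Hernández-Bermejo and V. Fairén, *Lotka–Volterra representation of general nonlinear systems*, Math. Biosci., 140 (1997), pp. 1–32; arXiv:1910.01515.

[7] B. Kramer and G. Pogudin, *Discovering polynomial and quadratic structure in nonlinear ordinary differential equations*, arXiv:2502.10005, 2025.

[8] A. Olivieri, G. Pogudin, and B. Kramer, *Quadratization of autonomous partial differential equations: Algorithmic solutions*, arXiv:2602.22371, 2026.

[9] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer, 2003.
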